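\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\halt}{\mathsf{stop}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{On the Slepian--Wolf Theorem with Quantum Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice holds a random variable $X$, Bob holds a correlated random variable $Y$, and Bob has to learn $X$ with error probability $\eps\le 1/4$. Write $H=H(X|Y)$. Interactive protocols solve this problem with $H+O(\sqrt H+\log(1/\eps))$ bits on average. We ask whether the square root survives if the players exchange qubits. The inputs remain classical and the players have public coins. Qubits are counted in both directions, and both players must always know whose turn it is and whether the protocol has ended.

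Without prior entanglement the square root disappears: for every $(X,Y)$, an expected $H+2\log(1/\eps)+O(\log\log(1/\eps))$ qubits suffice, and the constant $2$ is optimal. More precisely, for $h\ge4$ and $\eps\le1/h$, the worst overhead over pairs with $H\le h$ is $\log h+\log(1/\eps)\pm O(\log\log(1/\eps))$. It follows that a classical one-round protocol with information complexity $I$ can be simulated with $I+O(\log(1/\eps))$ qubits on average.

For bits the square root cannot be removed, even with unlimited entanglement. We prove this for a pair $(X,Y)$ that Kozachinskiy conjectured to be hard for deterministic protocols. As $\eps\to0$, the worst overhead is therefore $\Theta(1/\eps)$ with bits and $\Theta(\log(1/\eps))$ with qubits.
\end{abstract}

\section{Introduction}

Suppose that Alice observes $X$ and wants to pass it to Bob, who observes a correlated variable $Y$. By the Slepian--Wolf theorem \cite{sw}, the price per copy for many independent copies is $H=H(X|Y)$ bits. For a single copy one message may be much more expensive, but interaction brings the expected cost close to $H$. This follows from the work of Braverman and Rao \cite{br}. Kozachinskiy \cite{koz}, building on \cite{bmy}, obtained the bound
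\begin{equation}\label{eq:koz}
H+2\sqrt H+\log(1/\eps)+O(1)
\end{equation}
for error probability $\eps$, with $O(\sqrt H+1)$ messages on average. He also gave a pair that needs $H+\Omega(\log(1/\eps))$ bits, and another pair for which he conjectured that $H+\Omega(\sqrt H)$ bits are needed.

The square root pays for feedback. Alice sends hash values of $X$, and only Bob can see when he has enough of them. If he reports after every $b$ bits, his reports cost about $H/b$ bits and Alice overshoots by up to $b$ bits.

We ask what happens to this term when \emph{the same classical inputs are handled over a qubit channel}. No gain is possible in the leading term: without prior entanglement, conveying $n$ bits takes $n$ qubits, however the players interact \cite{cdnt,ns}. We show that the second term drops from a square root to a logarithm, and we find its exact coefficient. For $h\ge4$ and $\eps\le1/h$, every pair with $H\le h$ can be handled, using public coins, with
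\begin{equation}\label{eq:main}
H+\log h+\log(1/\eps)+O(\log\log(1/\eps))
\end{equation}
qubits on average (Theorem \ref{thm:upper}). For some such pair this is optimal up to the last term (Theorem \ref{thm:lower}).

The idea is that Bob's reports need not be wasted. Let him send $b$ qubits, and reserve one of the $2^b$ basis states for ``enough''. To say ``go on'', he sends half of a maximally entangled state supported on the other $2^b-1$ basis states. Alice can tell the two cases apart with certainty without disturbing the state. She then returns the $b$ qubits, writing a hash value into them by superdense coding \cite{bw}. These $2b$ qubits deliver $2b-O(2^{-b})$ hash bits, with Bob's report included. So $b$ can be about $\log H$. To reach the sharp bound \eqref{eq:main} we also dense-code the report itself, and we use Alice's overshoot to verify Bob's guess.

Two consequences follow. A classical one-round protocol with information complexity $I$ can be simulated with $I+O(\log(1/\eps))$ qubits (Theorem \ref{thm:compress}), whereas the simulations in \cite{br,koz} have an additional term of order $\sqrt I$. Also, $n$ independent copies of a fixed pair can be transmitted with $nH+O(\log(n/\eps))$ qubits, whereas the stepwise hashing protocols of \cite{yh,tvw} pay a term of order $n^{1/4}$.

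Is the saving due to the qubits, or only to the entanglement that they create? We prove that on Kozachinskiy's candidate pair, for $\eps$ below a small constant times $1/\sqrt H$, every protocol that exchanges bits needs $H+\Omega(\sqrt H)$ of them, \emph{even with unlimited prior entanglement} (Theorem \ref{thm:ent}). His conjecture is a special case. If qubits and prior entanglement are both available, the leading term is halved and the square root returns.

A protocol may give up at the start with probability $\eps/2$. This turns our bounds into bounds that depend on $\eps$ alone. As $\eps\to0$, the optimal guarantees valid for all pairs $(X,Y)$ are as follows (Corollary \ref{cor:table}).
\begin{center}
\begin{tabular}{lll}
\hline
messages & prior entanglement & expected length\\
\hline
bits & none or unlimited & $H+\Theta(1/\eps)$\\
qubits & none & $H+(2+o(1))\log(1/\eps)$\\
qubits & unlimited & $H/2+\Theta(1/\eps)$\\
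\hline
\end{tabular}
\end{center}

The closest work on expected cost in the quantum setting is by Anshu, Garg, Harrow and Yao \cite{aghy}. They transmit quantum states using bits and entanglement, and show that the expected cost can far exceed the von Neumann entropy. Schumacher and Westmoreland \cite{schw} proved a Kraft inequality for one-way quantum codes of indeterminate length; our lower bound uses one for two-way protocols. That qubits sent by the receiver can replace qubits sent by the sender is part of the trade-off in \cite{cdnt}. Signalling and entanglement distribution are also combined in \cite{val}, in a time-slotted model without side information.

\section{Definitions}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $z_+=\max(z,0)$. All constants hidden in $O(\cdot)$ are absolute unless a fixed pair $(X,Y)$ is mentioned.

\subsection{Information Theory}

The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$. We use Shannon entropy $H(\cdot|\cdot)$, mutual information $I(\cdot:\cdot|\cdot)$ and relative entropy $D(\cdot\|\cdot)$, always for classical random variables. Let $\ell$ be the random variable equal to $\log(1/\Pr[X=x|Y=y])$ when $(X,Y)=(x,y)$. Thus $\Ex\ell=H(X|Y)$.

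Besides Fano's inequality we need two standard facts. For any event $\mathcal E$, data processing gives
\begin{equation}\label{eq:dp}
D(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-1 .
\end{equation}
For an integer-valued $V$, comparing $|V|$ with a geometric variable gives
\begin{equation}\label{eq:geom}
H(V)\le\log(1+\Ex|V|)+3 .
\end{equation}

\subsection{Communication Protocols}

In a classical protocol tree both players always know who speaks next and whether the protocol is over. We impose the same requirement on quantum protocols in the sense of Yao \cite{yao}.

\begin{definition}
In a \emph{qubit protocol} Alice gets $x\in\mathcal X$, Bob gets $y\in\mathcal Y$, and both see a random variable $R$ of finite range, independent of the inputs. They hold finite-dimensional registers, initially in a fixed product state.

At each step each player applies to his or her register a measurement (a quantum instrument) with outcomes $\sA,\sB,\halt$. It may depend on the player's input, on $R$ and on the earlier outcomes. For all $(x,y)\in\mathcal X\times\mathcal Y$ and all values of $R$, the two outcomes must coincide with probability $1$, and $\halt$ must occur within a bounded number of steps.

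On outcome $\sA$ Alice passes one qubit to Bob, and on outcome $\sB$ Bob passes one qubit to Alice. On outcome $\halt$ Bob measures his register and outputs the result $\hat X$.
\end{definition}

The word $S\in\{\sA,\sB\}^*$ formed by the outcomes before $\halt$ is the \emph{schedule}, and $T=|S|$ is the \emph{length} of the run. The \emph{expected length} $\Ex T$ is taken over the inputs, $R$ and the measurement outcomes. The protocol \emph{transmits $X$ with error $\eps$} if $\Pr[\hat X\ne X]\le\eps$. Our lower bounds assume only this average guarantee. Our protocols have error at most $\eps$ on every pair of inputs.

In a \emph{bit protocol} every qubit is measured in the computational basis before it is sent. Classical randomized protocols are a special case. In a protocol \emph{with entanglement} the initial state is an arbitrary state independent of the inputs. Entanglement is absent unless we mention it.

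A player can keep all private coins and discarded systems in his or her register. We therefore assume that the initial state is pure and that each outcome has a single Kraus operator.

\section{Near-optimal one-shot Slepian--Wolf theorem with qubits}

We first recall superdense coding \cite{bw} in unequal dimensions. Let $\Phi_d=d^{-1/2}\sum_{i=0}^{d-1}\ket i\ket i$. For $d\le D$ and a \emph{label} $z=(f,g)\in\mathbb Z_d\times\mathbb Z_D$, define an isometry
$$V_z:\mathbb C^d\to\mathbb C^D,\qquad V_z\ket i=\omega^{fi}\ket{i+g\bmod D},$$
where $\omega$ is a primitive $d$-th root of unity. The $dD$ vectors $\beta_z=(\mathrm{Id}\otimes V_z)\Phi_d$ are orthonormal. So a player who holds half of $\Phi_d$ can convey any of $dD$ values without error by sending a $D$-dimensional system.

The next lemma describes one \emph{stage} of our protocol. The players keep a small stock of entanglement. Bob uses it for his report, and the same report replenishes it.

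\begin{lemma}\label{lem:stage}
Let $m\ge2$, $q=2^m$ and $\{d,d'\}=\{q-1,q+1\}$. Then $s=(2qd-4)/d'$ is an integer. If the players share $\Phi_d$, they can do the following without error.
\begin{itemize}
\item Bob sends $m+1$ qubits, from which Alice learns his choice between ``alarm'' and ``continue''.
\item After ``continue'', Alice sends $m+2$ qubits, from which Bob learns an element of $[4qs]$ of her choice. The players then share $\Phi_{d'}$.
\end{itemize}
The number $b=\log(4qs)$ satisfies $b\le2m+4$ and
\begin{equation}\label{eq:stage}
2m+3\le(1+4^{-m})\,b+\log(d'/d).
\end{equation}
\end{lemma}

\begin{proof}
We have
$$2q(q+1)-4=(q-1)(2q+4),\qquad 2q(q-1)-4=(q+1)(2q-4).$$
Hence $s=2q\pm4$. In particular $4\le s\le4q$, and so $6\le b\le2m+4$.

Take $D=2q$ and reserve four of the $2qd$ labels. To raise the alarm, Bob applies $V_z$ with a reserved $z$ to his half of $\Phi_d$ and sends the result. To continue, he prepares a new register in the uniform superposition of all unreserved labels. He applies $V_z$ controlled by this register, keeps the register and sends the result. (This is coherent superdense coding, as in Harrow \cite{harrow}, with four labels left out.) The joint state is then
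\begin{equation}\label{eq:cont}
\frac1{\sqrt{2qd-4}}\sum_{z\text{ unreserved}}\beta_z\otimes\ket z ,
\end{equation}
where Alice holds $\beta_z$ and Bob holds $\ket z$.

Alice measures the projector onto the span of the reserved $\beta_z$. This tells her Bob's choice with certainty and leaves \eqref{eq:cont} unchanged. The state \eqref{eq:cont} is maximally entangled of Schmidt rank $d's$, so local operations turn it into $\Phi_{d'}\otimes\Phi_s$. Alice spends $\Phi_s$ on superdense coding through a system of dimension $4q$, that is, through $m+2$ qubits.

Finally, $2/(qd)\le8/(3q^2)\le1/6$, and therefore
$$b+\log\frac{d'}d=\log\frac{4q(2qd-4)}d=2m+3+\log\Big(1-\frac2{qd}\Big)\ge2m+3-5\cdot4^{-m}.$$
Since $b\ge5$, this gives \eqref{eq:stage}.
\end{proof}

We now solve the auxiliary problem of \cite[Lemma 3.1]{koz}. Alice is given an element $a$ of a finite set $\mathcal A$, Bob is given a distribution $\mu$ on $\mathcal A$, and Bob must output $a$. As in \cite{br,bmy,koz}, Alice sends random hash values and Bob examines the candidates in order of probability.

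\begin{lemma}\label{lem:point}
Let $m\ge2$ and $k\ge2m$ be integers. There is a qubit protocol with public coins such that for all $a$ and $\mu$:
\begin{itemize}
\item Bob outputs $a$ with probability at least $1-2^{-k}$;
\item the expected length is at most
$$(1+4^{-m})\Big(\log\frac1{\mu(a)}+k\Big)+2m+O(\log k).$$
\end{itemize}
\end{lemma}

\begin{proof}
Bob assigns to each $c\in\mathcal A$ the weight
$$w(c)=-\log\Big(\frac{\mu(c)}2+\frac1{2|\mathcal A|}\Big).$$
Then $\sum_c2^{-w(c)}=1$ and $w(c)\le1+\min(\log(1/\mu(c)),\log|\mathcal A|)$.

To \emph{send a hash value with range $M$}, Alice takes a fresh uniformly random function $\mathcal A\to[M]$ from the public coins and conveys its value at $a$. Let $t$ be the sum of $\log M$ over the hash values sent so far. Call $c$ \emph{alive} if it agrees with all of them. Call $c$ a \emph{suspect} if it is alive and $t\ge w(c)+\log k$. The players repeat the following \emph{phase}, with $q=2^m$.
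\begin{enumerate}
\item Bob prepares $\Phi_{q-1}$ and sends half of it, using $m$ qubits.
\item They run stages of Lemma \ref{lem:stage}. While there is no suspect, Bob chooses ``continue'' and Alice sends a hash value with range $4qs$. As soon as there is a suspect, Bob raises the alarm.
\item Bob picks a suspect $c$ of least weight. He sends the number $j=\lceil w(c)+k-t\rceil_+\in\{0,\dots,k\}$, using $\lceil\log(k+1)\rceil$ bits. Alice sends $j$ hash values with range $2$, as ordinary bits.
\item Bob sends one bit that says whether $c$ is still alive. If it is, he outputs $c$ and they stop. Otherwise they begin a new phase, keeping all hash values.
\end{enumerate}
At every moment both players know whose turn it is.

The element $a$ is always alive. Hence $w(c)\le w(a)$ in step 3, since otherwise $a$ would be a suspect of smaller weight. So step 3 never raises $t$ above $w(a)+k+1$. In step 2 Bob continues only if $t<w(a)+\log k$, and a stage adds at most $2m+4\le k+4$ to $t$. Thus at all times
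\begin{equation}\label{eq:t}
t\le w(a)+k+\log k+4 .
\end{equation}
Every phase but the last eliminates an element, so the number of steps is bounded.

Let us estimate the error. Fix $c\ne a$. The range of each hash function is determined before the function is drawn. Hence $2^t\cdot\mathbf 1[c\text{ is alive}]$ is a nonnegative martingale that starts at $1$. By the maximal inequality, for every $\tau$,
\begin{equation}\label{eq:ville}
\Pr[c\text{ is alive at some moment with }t\ge\tau]\le2^{-\tau}.
\end{equation}
Bob outputs $c$ only if it is alive when $t\ge w(c)+k$. The error probability is thus at most $\sum_c2^{-w(c)-k}=2^{-k}$.

It remains to count the qubits. In each phase but the last, a different element $c\ne a$ is a suspect. By \eqref{eq:ville} the expected number of phases is at most $1+\sum_c2^{-w(c)}/k=1+1/k$. Within a phase, the terms $\log(d'/d)$ in \eqref{eq:stage} telescope to at most $\log\frac{q+1}{q-1}<1$. So a phase that increases $t$ by $\Delta$ costs at most
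$$(1+4^{-m})\Delta+1+m+(m+1)+\lceil\log(k+1)\rceil+1$$
qubits. By \eqref{eq:t}, the expected length is at most
$$(1+4^{-m})\big(w(a)+k+\log k+4\big)+\Big(1+\frac1k\Big)\big(2m+3+\lceil\log(k+1)\rceil\big).$$
As $2m\le k$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:upper}
Let $h\ge4$, $0<\eps\le1/h$ and $H(X|Y)\le h$. There is a qubit protocol with public coins such that:
\begin{itemize}
\item on every pair $(x,y)$ Bob outputs $x$ with probability at least $1-\eps$;
\item the expected length is at most
$$H(X|Y)+\log h+\log\frac1\eps+O\Big(\log\log\frac1\eps\Big).$$
\end{itemize}
\end{thm}

\begin{proof}
Put $k=\lceil\log(1/\eps)\rceil+4\ge6$ and $m=\lceil\frac12\log(h+k)\rceil\ge2$. Since $h\le2^{k-4}$ and $k\le2^{k-3}$, we have $2m\le\log(h+k)+2\le k$. Apply Lemma \ref{lem:point} with $a=x$, taking for $\mu$ the distribution of $X$ given $Y=y$ (any distribution if $\Pr[Y=y]=0$). Averaged over the inputs, the length is at most
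$$(1+4^{-m})(H(X|Y)+k)+2m+O(\log k).$$
Here $4^{-m}(H(X|Y)+k)\le1$ and $2m\le\log h+\log k+2$.
\end{proof}

The restriction on the entropy can be removed.

\begin{thm}\label{thm:all}
For every $(X,Y)$ and $0<\eps\le1/4$ there is a qubit protocol with public coins that has error at most $\eps$ on every pair of inputs and expected length at most
$$H(X|Y)+2\log\frac1\eps+O\Big(\log\log\frac1\eps\Big).$$
\end{thm}

\begin{proof}
Let $H=H(X|Y)$ and $z=\eps H$. If $z\le1$, use Theorem \ref{thm:upper} with $h=1/\eps$. Let $z>1$. With probability $\eps/2$, decided by the public coins, the players stop at once. Otherwise they use Theorem \ref{thm:upper} with $h=H$ and error $1/(2H)<\eps/2$. For an absolute constant $C$, the expected length is at most
\begin{multline*}
\Big(1-\frac\eps2\Big)(H+2\log H+C\log\log H)\\
\le H+2\log\frac1\eps+C\log\log\frac1\eps+\Big(2\log z+C\log(1+\log z)-\frac z2\Big).
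\end{multline*}
The last bracket is bounded above for $z>1$.
\end{proof}

\textit{Remark.} The bound of Lemma \ref{lem:point} holds in expectation over the public coins, while the classical bound in \cite{koz} holds for every value of the coins. Also, our protocol relies on Alice reading the alarm by measuring a quantum message. We make no claim for a model in which every decision about the schedule has to be announced by a separate classical bit.

\section{One-round Compression}

In a classical one-round protocol Alice sends a single message $\Pi$, computed from $X$, public coins $R_0$ and private coins. The information complexity of the protocol is $I=I(X:\Pi|Y,R_0)$.

\begin{thm}\label{thm:compress}
For every classical one-round protocol, every distribution of $(X,Y)$ and every $0<\eps\le1/4$, there is a qubit protocol with public coins and expected length at most $I+O(\log(1/\eps))$ with the following property. For each pair of inputs, Bob's output is within statistical distance $\eps$ of $\Pi$.
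\end{thm}

We follow the reduction in \cite[Section 5]{koz}. Include $R_0$ in both inputs, so that $I=I(X:\Pi|Y)$. Private coins are removed by the next lemma, a weak form of a theorem of Braverman and Garg \cite{bg}. A short proof is given in the Appendix.

\begin{lemma}\label{lem:bg}
There is a random function $\Gamma$ from Alice's inputs to messages, independent of $(X,Y)$, such that $\Gamma(x)$ is distributed as Alice's message on input $x$ and
$$H(\Gamma(X)|Y,\Gamma)\le I+O(\log(I+2)).$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:compress}]
With probability $\eps/2$ the players stop at once. Otherwise they draw $\Gamma$ from the public coins and apply Theorem \ref{thm:all}, with error $\eps/2$, to the pair $(\Gamma(X),(Y,\Gamma))$. On all inputs Bob outputs $\Gamma(x)$ with probability at least $1-\eps$. For an absolute constant $C$, the expected length is at most
$$\Big(1-\frac\eps2\Big)I+C\log(I+2)+C\log\frac1\eps\le I+2C\log\frac1\eps+\Big(C\log(\eps I+2)-\frac{\eps I}2\Big),$$
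and the last bracket is bounded above.
\end{proof}

\section{A Lower Bound for the Average Number of Qubits}

In this section we show that both logarithms in Theorem \ref{thm:upper} are needed, at the same time and with coefficient $1$. The term $\log h$ pays for telling Alice when to stop. The term $\log(1/\eps)$ pays for checking that her input is not unrelated to Bob's.

We need substitutes for the rectangle property and for Kraft's inequality. For protocols of fixed length, the factorization below is the known consequence of the Yao--Kremer decomposition \cite{yao,kremer} that underlies lower bounds by positive semidefinite rank; see \cite{mw}. The additional point here is that the ranks of different schedules add up.

\begin{lemma}\label{lem:kraft}
Fix a qubit protocol and a value of $R$. Let $p(\sigma,o|x,y)$ be the probability of schedule $\sigma$ and output $o$ on inputs $x,y$. There are integers $r_\sigma\ge0$ and positive semidefinite $r_\sigma\times r_\sigma$ matrices $E_{\sigma,x}$ and $F_{\sigma,y,o}$ such that
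$$p(\sigma,o|x,y)=\tr(E_{\sigma,x}F_{\sigma,y,o})\qquad\text{and}\qquad\sum_\sigma r_\sigma2^{-|\sigma|}\le1 .$$
\end{lemma}

\begin{proof}
We may assume that the dimensions of the registers and the position of the qubit to be sent depend only on the outcomes so far. For $\sigma\in\{\sA,\sB\}^*$, let $\psi^\sigma_{x,y}$ be the unnormalized joint state after the outcomes $\sigma$ have occurred and the corresponding qubits have been passed. Put
$$\Psi^\sigma=\sum_{x,y}\ket x\otimes\psi^\sigma_{x,y}\otimes\ket y ,$$
with $\ket x$ on Alice's side and $\ket y$ on Bob's side. Let $\rk$ denote Schmidt rank. For the empty word $\rk\Psi^\sigma=1$.

Let each player perform the next measurement as an isometry, controlled by the input register, that writes the outcome into a new register. This preserves Schmidt rank. The outcomes agree for all $x,y$, so the result has the form
$$\sum_{c\in\{\sA,\sB,\halt\}}\ket c\otimes\Psi^{\sigma,c}\otimes\ket c .$$
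The three terms lie in orthogonal subspaces on both sides. Hence $\rk\Psi^\sigma=\sum_c\rk\Psi^{\sigma,c}$. Passing a qubit at most doubles the rank. With $r_\sigma=\rk\Psi^{\sigma,\halt}$ we get
$$\rk\Psi^\sigma\ge r_\sigma+\tfrac12\rk\Psi^{\sigma\sA}+\tfrac12\rk\Psi^{\sigma\sB}.$$
Multiplying by $2^{-|\sigma|}$ and summing over $\sigma$ gives $\sum_\sigma r_\sigma2^{-|\sigma|}\le1$.

Take a Schmidt decomposition of $\Psi^{\sigma,\halt}$ and project it onto $\ket x$ and $\ket y$. The final state on inputs $x,y$ is then written as $\sum_{i=1}^{r_\sigma}a_i(x)\otimes b_i(y)$. If $\{M_o\}$ is Bob's final POVM for $\sigma$ and $y$, then
$$p(\sigma,o|x,y)=\sum_{i,j}\langle a_i(x),a_j(x)\rangle\,\langle b_i(y),M_ob_j(y)\rangle .$$
Take for $E_{\sigma,x}$ the matrix of the first factors, and for $F_{\sigma,y,o}$ the transpose of the matrix of the second factors.
\end{proof}

Let $P$ be the distribution of $(Y,R,S,\hat X)$. Let $Q$ be the distribution of the same tuple when Alice's input is replaced by a copy of $X$ that is independent of $Y$.

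\begin{proposition}\label{prop:three}
For every pair $(X,Y)$, every qubit protocol satisfies
\begin{gather}
\Ex T\ge I(X:S,\hat X|Y,R)+D(P\|Q)+H(S|X,R),\label{eq:three}\\
\Ex\big[2^{\ell-T}\,\mathbf 1[\hat X=X]\big]\le1.\label{eq:tail}
\end{gather}
\end{proposition}

\begin{proof}
All terms are averages over $R$, so we fix its value. We use the following fact twice. If $G$ and $F$ are positive semidefinite and the range of $G$ lies in the range of $F$, then
\begin{equation}\label{eq:psd}
G\preceq\tr(F^{-1}G)\,F,
\end{equation}
where the inverse is taken on the range of $F$. Indeed, the largest eigenvalue of $F^{-1/2}GF^{-1/2}$ is at most its trace.

Write $p(x)=\Pr[X=x]$, and for $p(x)>0$ put
$$\bar E_\sigma=\sum_{x'}p(x')E_{\sigma,x'},\qquad\lambda(\sigma,x)=\tr(\bar E_\sigma^{-1}E_{\sigma,x}).$$
Then $\sum_xp(x)\lambda(\sigma,x)\le r_\sigma$. Since $Q(\sigma,o|y)=\tr(\bar E_\sigma F_{\sigma,y,o})$, inequality \eqref{eq:psd} gives $p(\sigma,o|x,y)\le\lambda(\sigma,x)Q(\sigma,o|y)$. Therefore
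$$I(X:S,\hat X|Y)+D(P\|Q)=\Ex\log\frac{p(S,\hat X|X,Y)}{Q(S,\hat X|Y)}\le\Ex\log\lambda(S,X).$$
Let $p(\sigma|x)=\Pr[S=\sigma|X=x]$. By Jensen's inequality and Lemma \ref{lem:kraft},
$$\Ex\log\frac{\lambda(S,X)\,2^{-T}}{p(S|X)}\le\log\sum_{\sigma,x}p(x)\lambda(\sigma,x)2^{-|\sigma|}\le0 .$$
So $\Ex\log\lambda(S,X)\le\Ex T-H(S|X)$, which proves \eqref{eq:three}.

For \eqref{eq:tail}, fix $\sigma$ and $y$ and let $F=\sum_oF_{\sigma,y,o}$. The number $\tr(E_{\sigma,x}F)$ is a probability. So \eqref{eq:psd} gives the following bound, familiar from \cite{lww}:
$$\sum_xp(\sigma,x|x,y)\le\sum_x\tr(F^{-1}F_{\sigma,y,x})\le r_\sigma .$$
Hence the left side of \eqref{eq:tail} is at most $\sum_y\Pr[Y=y]\sum_\sigma2^{-|\sigma|}r_\sigma\le1$.
\end{proof}

If the protocol transmits $X$ with error $\eps$, then Fano's inequality gives
\begin{equation}\label{eq:fano}
I(X:S,\hat X|Y,R)\ge H(X|Y)-\eps\log|\mathcal X|-1 .
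\end{equation}
Thus variable length does not reduce the leading term. We now give a pair for which the other two terms of \eqref{eq:three} are large as well. It is modelled on the example in \cite[Section 6]{koz}, where $X$ is either equal to $Y$ or random. We replace equality by closeness at an unknown scale.

\begin{thm}\label{thm:lower}
For all $h\ge4$ and $0<\eps\le1/h$ there is a pair $(X,Y)$ with $H(X|Y)\le h$ such that every qubit protocol that transmits $X$ with error $\eps$ has expected length at least
$$H(X|Y)+\log h+\log\frac1\eps-O\Big(\log\log\frac1\eps\Big).$$
\end{thm}

\begin{proof}
Put $L=\lfloor h\rfloor-2$, $k=\lceil\log(1/\eps)\rceil$ and $n=L+k$. Note that
$$2\le L\le2^k,\qquad k\ge2,\qquad\eps L\le1,\qquad\eps k\le1 .$$
Let $Y$ be uniform on $\{0,\dots,2^n-1\}$ and let $X=Y+Z\bmod2^n$, where $Z$ is independent of $Y$ and is drawn as follows.
\begin{itemize}
\item With probability $1-1/k$ (the \emph{near} case), choose $J$ uniformly from $\{0,\dots,L-1\}$ and then $Z$ uniformly from $\{2^J,\dots,2^{J+1}-1\}$.
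\item With probability $1/k$ (the \emph{far} case), choose $Z$ uniformly from $\{0,\dots,2^n-1\}$.
\end{itemize}
Then $X$ is uniform and independent of $Z$, and $\ell$ is a function of $Z$. Moreover,
$$H(X|Y)=H(Z)\le1+(1-1/k)L+n/k=L+2\le h .$$
Since $\log h+\log(1/\eps)\le2k$, we may assume that $\Ex T\le H(X|Y)+2k$. We bound the three terms of \eqref{eq:three}. By \eqref{eq:fano}, the first is at least $H(X|Y)-3$.

\emph{A lower bound for $D(P\|Q)$.} Let $\mathcal E$ be the event that $(\hat X-Y)\bmod2^n$ is less than $2^L$. It holds in the near case whenever Bob is right, so $P(\mathcal E)\ge1-1/k-\eps$. Under $Q$ the inputs are distributed as in the far case, in which the protocol errs with probability at most $\eps k$. Hence $Q(\mathcal E)\le\eps k+2^{L-n}\le\eps(k+1)$. Put $u=(\log(1/\eps)-\log(k+1))_+\le k$. By \eqref{eq:dp},
$$D(P\|Q)\ge\Big(1-\frac1k-\eps\Big)u-1\ge\log\frac1\eps-\log(k+1)-3 .$$

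\emph{A lower bound for $H(S|X,R)$.} Let $W=\lfloor\ell\rfloor$. If $2^j\le z<2^{j+1}$ with $j<L$, then $2^{-n}\le2^{-j}/L$, and so
$$\frac{2^{-j}}{2L}\le\Pr[Z=z]\le\frac{2^{-j}}L .$$
Thus in the near case $W-J-\lfloor\log L\rfloor\in\{0,1\}$, and no value of $W$ has conditional probability above $2/L$. It follows that
$$H(W)\ge(1-1/k)\log(L/2)\ge\log L-2 .$$

Next we show that $T$ is close to $W$. We always have $\ell\le n+\log k\le3/\eps$. Using $z_+\le2^z$ and \eqref{eq:tail} on the event $\hat X=X$, we get $\Ex(\ell-T)_+\le1+3=4$. Therefore
$$\Ex|T-W|\le1+\Ex(T-\ell)+2\,\Ex(\ell-T)_+\le2k+9 .$$
By \eqref{eq:geom}, $H(T-W)\le\log k+O(1)$. Since $W$ is independent of $(X,R)$,
$$H(S|X,R)\ge H(T|X,R)\ge H(W)-H(T-W)\ge\log L-\log k-O(1).$$

Adding the three bounds gives
$$\Ex T\ge H(X|Y)+\log L+\log(1/\eps)-2\log k-O(1),$$
and $\log L=\log h-O(1)$.
\end{proof}

\section{A Lower Bound for Protocols with Entanglement}

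We turn to the pair proposed in \cite[Appendix C]{koz}. Let $\Lambda=\sum_{i=1}^N1/i$. Let $Y$ be a uniformly random permutation of $[N]$, let $K\in[N]$ be independent of $Y$ with $\Pr[K=i]=1/(i\Lambda)$, and put $X=Y^{-1}(K)$. Then $X$ is uniform, $\ell=\log(K\Lambda)$, and $H(X|Y)=\frac12\log N+O(\log\log N)$.

\begin{thm}\label{thm:ent}
Let $N$ be large enough and $\eps\le1/(100\sqrt{\log N})$. For the pair above, every bit protocol with entanglement that transmits $X$ with error $\eps$ has expected length at least
$$H(X|Y)+\frac{\sqrt{\log N}}{40}.$$
Every qubit protocol with entanglement that does so has expected length at least half of this.
\end{thm}

The conjecture in \cite{koz} is the case of deterministic protocols and $\eps<1/\log N$. For comparison, at $\eps=1/\log N$ Theorem \ref{thm:upper} handles the same pair with $H(X|Y)+O(\log\log N)$ qubits and no entanglement.

The second claim of the theorem follows from the first by teleportation \cite{tele}, which replaces each qubit by two bits. So we fix a bit protocol with shared state $\psi$, and we include the public coins in $\psi$. Let $T_A$ and $T_B$ be the numbers of bits sent by Alice and by Bob.

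A \emph{history} $\pi$ lists the outcomes and the transmitted bits of an initial part of a run, and may end with $\halt$. Let $a(\pi)$ and $b(\pi)$ be the numbers of Alice's and Bob's bits in it. Along a fixed history the players act on separate registers. Hence the probability of $\pi$ on inputs $x,y$ is
$$\langle\psi,(E_{x,\pi}\otimes F_{y,\pi})\psi\rangle$$
for some operators $0\preceq E_{x,\pi},F_{y,\pi}\preceq\mathrm{Id}$ on their initial registers.

Now run Alice alone, and give her a uniformly random bit whenever she expects one from Bob. (Her measurements after impossible histories may be chosen arbitrarily.) She then produces $\pi$ with probability $2^{-b(\pi)}\langle\psi,E_{x,\pi}\psi\rangle$, where we omit identity factors. The same applies to Bob. So for any family of mutually exclusive histories,
\begin{equation}\label{eq:norm}
\sum_\pi2^{-b(\pi)}\langle\psi,E_{x,\pi}\psi\rangle\le1,\qquad\sum_\pi2^{-a(\pi)}\langle\psi,F_{y,\pi}\psi\rangle\le1 .
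\end{equation}
For a complete history, split $F_{y,\pi}=\sum_oF_{y,\pi,o}$ according to Bob's output. On inputs $x,y$, the probability of $\pi$ together with a correct output is at most $\langle\psi,F_{y,\pi,x}\psi\rangle$. Summing over $x$ and using \eqref{eq:norm}, we obtain a variable-length form of the bound of Nayak and Salzman \cite{ns}:
\begin{equation}\label{eq:tailA}
\Ex\big[2^{\ell-T_A}\,\mathbf 1[\hat X=X]\big]\le1 .
\end{equation}

Put $L=\lfloor\log N\rfloor$ and $J=\lfloor\log K\rfloor$. The main step is to show that, until about $J$ bits have been sent, the players behave as if their inputs were independent. This includes Alice's choice of how long her current message will be. Let $S_t$ be the longest prefix of $S$ that has no letter $\sB$ after position $t$. As before, $Q$ refers to a run in which Alice's input is uniform and independent of $Y$.

\begin{lemma}\label{lem:blind}
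If $0\le j<L$ and an event $\mathcal E$ is determined by $S_t$, then
$$\big|\Pr[\mathcal E|J=j]-Q(\mathcal E)\big|\le2^{(t-j+1)/2}.$$
In particular, the difference is less than $0.05$ for $j\ge t+10$.
\end{lemma}

\begin{proof}
We write probabilities as inner products, as in the factorization-norm method of Linial and Shraibman \cite{ls}. Consider the histories that consist of exactly $t$ transmissions, together with those that reach $\halt$ after fewer. Every run begins with exactly one of them.

After such a history $\pi$, Alice can determine $S_t$ without receiving anything: she goes on until her first outcome other than $\sA$. Bob's later measurements do not affect the distribution of her outcomes. Hence there is an operator $0\preceq E'_{x,\pi}\preceq E_{x,\pi}$ such that $\pi$ and $\mathcal E$ occur together with probability $\langle\psi,(E'_{x,\pi}\otimes F_{y,\pi})\psi\rangle$. Put
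$$u_x=\bigoplus_\pi2^{-b(\pi)/2}E'_{x,\pi}\psi,\qquad v_y=\bigoplus_\pi2^{b(\pi)/2}F_{y,\pi}\psi .$$
The probability of $\mathcal E$ on inputs $x,y$ is $\langle u_x,v_y\rangle$. We have $G^2\preceq G$ whenever $0\preceq G\preceq\mathrm{Id}$, and $b(\pi)\le t-a(\pi)$. So \eqref{eq:norm} gives $\|u_x\|\le1$ and $\|v_y\|\le2^{t/2}$.

Let $\bar u$ be the average of the vectors $u_x$, and let $p_i=\Pr[K=i|J=j]$. There are $2^j$ nonzero $p_i$, all within a factor $2$ of each other, so $\sum_ip_i^2\le2^{1-j}$. Since $K$ is independent of $Y$,
$$\Pr[\mathcal E|J=j]-Q(\mathcal E)=\Ex\langle\xi_Y,v_Y\rangle,\qquad\xi_Y=\sum_ip_i\,(u_{Y^{-1}(i)}-\bar u).$$
For $i\ne i'$ we have
$$\Ex\langle u_{Y^{-1}(i)}-\bar u,\;u_{Y^{-1}(i')}-\bar u\rangle=-\frac1{N(N-1)}\sum_x\|u_x-\bar u\|^2\le0,$$
and for $i=i'$ this expectation is at most $1$. Hence $\Ex\|\xi_Y\|^2\le2^{1-j}$. The Cauchy--Schwarz inequality completes the proof.
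\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
All estimates below are for large $N$. We have
$$J\le\ell\le J+O(\log L),\qquad\Pr[J=j]\ge\frac{\ln2}\Lambda\ge\frac1{L+3}\quad(0\le j<L).$$
By \eqref{eq:tailA},
$$\Ex(\ell-T)_+\le\Ex(\ell-T_A)_+\le1+\eps\,(L+O(\log L))\le0.01\sqrt L+2 .$$
Suppose that $\Ex(T-\ell)<\sqrt{\log N}/40$. Since $T_B=(T-\ell)+(\ell-T_A)$ and $(T-\ell)_+=(T-\ell)+(\ell-T)_+$, we get
\begin{equation}\label{eq:both}
\Ex T_B\le0.04\sqrt L,\qquad\Ex(T-\ell)_+\le0.04\sqrt L .
\end{equation}
We show that these two bounds are incompatible.

\emph{Bob rarely speaks on independent inputs.} Put $M=\lfloor L/2\rfloor-10$. Let $\mathcal G$ be the event that $T\ge M$ and that at most $\sqrt L$ of the first $M$ letters of $S$ are $\sB$. It is determined by $S_M$. The event $M+10\le J<L$ has probability at least $0.49$. If it holds and $\mathcal G$ fails, then $T_A\le\ell-10$ or $T_B>\sqrt L$. By \eqref{eq:tailA}, \eqref{eq:both} and Markov's inequality, this has probability at most
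$$2^{-10}+\eps+0.04\le0.045 .$$
Hence $\Pr[\mathcal G|J=j]\ge0.9$ for some $j$ with $M+10\le j<L$. By Lemma \ref{lem:blind}, $Q(\mathcal G)\ge0.85$.

\emph{Alice often overshoots.} Put $g=\lfloor\sqrt L/4\rfloor$. For $0\le t<M$, let $\mathcal E_t$ be the event that the letters of $S$ in positions $t+1,\dots,t+g$ exist and all equal $\sA$. It is determined by $S_t$. Suppose that $\mathcal G$ holds. Each letter $\sB$ among the first $M$ rules out at most $g$ values of $t$, and at most $g$ values have $t+g>M$. So at least
$$M-(\sqrt L+1)g\ge L/4-O(\sqrt L)$$
of the events $\mathcal E_t$ occur. Therefore $\sum_{t<M}Q(\mathcal E_t)\ge0.21L$. By Lemma \ref{lem:blind},
$$\Pr[T\ge J-10+g]\ge\frac1{L+3}\sum_{t<M}\Pr[\mathcal E_t|J=t+10]\ge\frac{0.21L-0.05M}{L+3}\ge0.18 .$$
Thus
$$\Ex(T-\ell)_+\ge0.18\,(g-O(\log L))=0.045\sqrt L-O(\log L),$$
which contradicts \eqref{eq:both}.
\end{proof}

We can now justify the table in the Introduction. Define the \emph{overhead} of a pair $(X,Y)$ as the infimum of the expected lengths of protocols that transmit $X$ with error $\eps$, minus $H(X|Y)$. For qubit protocols with entanglement subtract $H(X|Y)/2$ instead.

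\begin{corollary}\label{cor:table}
As $\eps\to0$, the supremum of the overhead over all pairs is
\begin{itemize}
\item $2\log(1/\eps)\pm O(\log\log(1/\eps))$ for qubit protocols without entanglement;
\item $\Theta(1/\eps)$ for bit protocols, with or without entanglement, and for qubit protocols with entanglement.
\end{itemize}
\end{corollary}

\begin{proof}
The first claim combines Theorem \ref{thm:all} with Theorem \ref{thm:lower} for $h=1/\eps$. The lower bounds in the second claim follow from Theorem \ref{thm:ent} with $\log N=\lfloor(100\eps)^{-2}\rfloor$.

For the upper bounds, let $H=H(X|Y)$. The players stop at once with probability $\eps/2$, and otherwise run the protocol behind \eqref{eq:koz} with error $\eps/2$. With qubits and entanglement they dense-code every message. This halves its length, up to a rounding loss that totals $O(\sqrt H+1)$ on average. In all cases the overhead is at most $O(\sqrt H+\log(1/\eps))-\eps H/4\le O(1/\eps)$.
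\end{proof}

\appendix
\section{The proof of Lemma \ref{lem:bg}}

The argument is the exponential-clock construction of \cite{leg,la}. Let $p_x$ be the distribution of Alice's message on input $x$, and let $q_y$ be the distribution of $\Pi$ given $Y=y$. Attach to the messages $w$ independent exponential variables $\eta_w$ of mean $1$. Let $\Gamma(x)$ be the message that minimizes $\eta_w/p_x(w)$. Then $\Gamma(x)$ has distribution $p_x$, and the minimum $\theta$ is exponential of mean $1$ and independent of $\Gamma(x)$.

Sort the messages by increasing $\eta_w/q_Y(w)$, and let $\rho$ be the position of $\Gamma(X)$ in this list. Fix $(x,y)$ in the support, and condition on $\Gamma(x)=w$ and on $\theta$. Every other $\eta_{w'}$ then stochastically dominates an exponential variable of mean $1$. So $w'$ precedes $w$ with probability at most $q_y(w')\,\theta\,p_x(w)/q_y(w)$. Summing over $w'$ and averaging over $\theta$ gives
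$$\Ex[\rho\,|\,X=x,\,Y=y,\,\Gamma(x)=w]\le1+\frac{p_x(w)}{q_y(w)}.$$
By Jensen's inequality,
$$\Ex\log\rho\le\Ex\log\frac{p_X(\Pi)}{q_Y(\Pi)}+\Ex\log\Big(1+\frac{q_Y(\Pi)}{p_X(\Pi)}\Big)\le I+1 .$$
The positive integers have a prefix-free code with lengths $\log i+2\log(1+\log i)+O(1)$. Hence $H(\rho)\le I+O(\log(I+2))$.

Given $Y$ and $\eta=(\eta_w)_w$, the position $\rho$ determines $\Gamma(X)$. The conditional distribution of $(\Gamma(X),Y)$ given $\eta$ depends only on $\Gamma$. Therefore
$$H(\Gamma(X)|Y,\Gamma)=H(\Gamma(X)|Y,\eta)\le H(\rho)\le I+O(\log(I+2)).$$

\end{document}
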